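# Adaptive Multiple-Arm Identification under Combinatorial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find, in a stochastic $n$-armed bandit, a feasible set of arms whose aggregate regret is at most $\epsilon$ with probability $1-\delta$. The feasible sets may be spanning trees, matchings, paths, or any other family. Chen, Chen, Zhang and Zhou (2017) gave instance-dependent bounds for the top-$K$ problem and proposed matroid and matching constraints as the next step. We prove three results.

First, we give an oracle-efficient instance-dependent algorithm for every family. It improves their bound even for top-$K$. Second, we show that for every family, adaptive sampling can replace the Gaussian width in the standard general upper bound by the smaller Bernoulli width. Third, we determine the local minimax sample complexity of every instance of every matroid, up to universal constants.

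## 1 Introduction

Many sequential experiments end with the choice of several alternatives that have to fit together. A crowdsourcing platform tests workers and then matches them to tasks. A network operator probes links and then builds a spanning tree. Tests are costly, and a nearly best choice is usually enough. One would like to know how many tests a given instance requires.

Formally, there are $n$ arms. Pulling arm $i$ returns an independent $1$-sub-Gaussian reward with unknown mean $\theta_i\in\mathbb R$. We are given a family $\mathcal F\subseteq 2^{[n]}$ of feasible sets, each of size at most $K$. We assume that every arm lies in some but not all feasible sets, since other arms can be ignored. Write $v(S)=\sum_{i\in S}v_i$ for a vector $v$, and $\oplus$ for symmetric difference. Fix a feasible set $S^*$ maximizing $\theta(S)$, and let
$$\mathrm{gap}(S)=\theta(S^*)-\theta(S).$$
The *aggregate regret* of $S$ is $\mathrm{gap}(S)/K$ [22], and $S$ is *$\epsilon$-optimal* if this is at most $\epsilon$. Given $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, we want an $\epsilon$-optimal set with probability $1-\delta$, using few pulls.

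When $\mathcal F$ consists of all $K$-sets, the worst-case complexity is $\Theta(n\epsilon^{-2}(1+K^{-1}\log\delta^{-1}))$ for $K\le n/2$ [22]. Chen, Chen, Zhang and Zhou [6] introduced a hardness parameter $H^{(t,\epsilon)}$ for this case and achieved $O(H^{(t,\epsilon)}\log\frac1{\epsilon\delta})$ pulls. Their algorithm accepts and rejects arms by empirical rank, which has no meaning for matchings or paths. Algorithms for general families instead estimate all candidate sets at once, and pay for a union bound.

We avoid this uniform estimation. Only one set, $S^*$, has to be protected against underestimation. Any other set may be badly overestimated, provided that arms are resampled in proportion to how much the algorithm relies on them. The errors are then small *on average over the sets that the algorithm examines*, and this turns out to be enough.

### 1.1 Summary of Main Results

For $\gamma>0$, call $r\in(0,\infty)^n$ *$\gamma$-admissible* if
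$$r(S\oplus S^*)\le\gamma+\mathrm{gap}(S)\qquad\text{for all }S\in\mathcal F .$$
This says that $S^*$ stays within $\gamma$ of the optimum when each mean $\theta_i$ moves by at most $r_i$. Our hardness parameters are the following minima over $\gamma$-admissible vectors:
$$H(\gamma)=\min_r\sum_i\frac1{r_i^2},\qquad G(\gamma)=\min_r\sum_i\frac1{r_i(r_i+\gamma)} .$$
Both are non-increasing in $\gamma$, and $G\le H$. Put
$$\gamma_j=2^jK\epsilon,\qquad L_j=\ln\frac{20(j+1)^2}{\delta},$$
and let $J\ge0$ be the least integer with $4^J\epsilon^2\ge1+L_J/K$. Then $J=O(\log\frac2\epsilon+\log(1+K^{-1}\log\frac1\delta))$. All implied constants in this paper are universal.

Our first algorithm accesses $\mathcal F$ only through an oracle that maximizes linear functions over it.

**Theorem 1.** *For every family $\mathcal F$, there is an algorithm that, with probability at least $1-\delta$, returns an $\epsilon$-optimal set using*
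$$O\Big(G(\gamma_0)\log\delta^{-1}+\sum_{j=0}^J\big(H(\gamma_j)+n\big)\Big)$$
*pulls and oracle calls.*

The parameter $H$ ignores cancellation between errors, and our second result exploits it. Identify sets with their indicator vectors. Let $\xi_i$ be independent uniform signs, and call a strictly positive probability vector $\lambda$ a *design*. For $\mathcal Y\subseteq\mathcal F$, define the Bernoulli width and the diameter by
$$b_\lambda(\mathcal Y)=\mathbf E\max_{x,x'\in\mathcal Y}\sum_i\frac{\xi_i(x_i-x_i')}{\sqrt{\lambda_i}},\qquad d_\lambda(\mathcal Y)^2=\max_{x,x'\in\mathcal Y}\sum_i\frac{(x_i-x_i')^2}{\lambda_i}.$$
With $\mathcal F_\gamma=\{S\in\mathcal F:\mathrm{gap}(S)\le\gamma\}$, set
$$B(\gamma)=\gamma^{-2}\inf_\lambda b_\lambda(\mathcal F_\gamma)^2,\qquad V(\gamma)=\gamma^{-2}\inf_\lambda d_\lambda(\mathcal F_\gamma)^2 .$$

**Theorem 2.** *For every family $\mathcal F$, there is an algorithm that, with probability at least $1-\delta$, returns an $\epsilon$-optimal set using*
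$$O\Big(\sum_{j=0}^J\big(B(\gamma_j)+V(\gamma_j)L_j+n\big)\Big)$$
*pulls. This bound is at most a constant times that of Theorem 1.*

This second algorithm is not computationally efficient.

For the lower bound, let the rewards be Gaussian with unit variance. An algorithm has *sample complexity* $T(\cdot)$ if, on every instance $\theta$, with probability at least $1-\delta$ it returns an $\epsilon$-optimal set within $T(\theta)$ pulls. The *local minimax complexity* at $\theta$ is
$$T^*(\theta)=\inf_{\text{algorithms}}\ \sup\{T(\theta'):\|\theta'-\theta\|_1\le c_1K\epsilon\},\qquad c_1=40000 .$$
The algorithm in this infimum may be designed for $\theta$. Across the neighborhood, the aggregate regret of each set changes by $O(\epsilon)$, and $H$ and $G$ change by constant factors (Lemma 1).

**Theorem 3.** *Let $\mathcal F$ be the family of bases of a matroid, and let $\delta\le1/160$. For every $\theta$ and $\epsilon$,*
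$$T^*(\theta)=\Theta\big(n+H(K\epsilon)+G(K\epsilon)\log\delta^{-1}\big).$$

On matroids, the algorithm of Theorem 1 therefore has the optimal coefficient of $\log\delta^{-1}$, up to a constant, without knowing $\theta$. Its whole cost is within a factor $O(J+1)$ of $T^*(\theta)$. It is within a constant factor whenever the sum is dominated by its first term.

Some loss is unavoidable for a single algorithm. Theorem 3 of [6] gives top-$K$ instances with $H^{(t,\epsilon)}=O(n)$, and hence $H=O(n)$, that require $\Omega(n\log\epsilon^{-1})$ pulls.

### 1.2 Review of and Comparison with Related Works

Exact identification of the best arm is now understood instance by instance [2, 21]. Exact top-$K$ identification has nearly tight bounds [9].

Pure exploration under general constraints began with [10]. For matroids, Chen, Gupta and Li [7] gave gap-dependent bounds for exact identification and worst-case bounds for aggregate regret. They also asked about paths and matchings, and noted that [3] gives a worst-case bound on expected regret. Admissible vectors extend the normalized gaps of [12, 5].

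The closest work to Theorem 2 is by Katz-Samuels, Jain, Karnin and Jamieson [14], who sharpened the set-elimination method of [8]. At each scale, their algorithm pays the expression in Theorem 2 with Gaussian variables in place of the signs $\xi_i$. Maiti, Xu and Jamieson [19] proved that the Gaussian width is necessary for non-adaptive algorithms in linear bandits. They also constructed a particular set on which adaptivity gains a polynomial factor.

The Bernoulli width is always at most $\sqrt{\pi/2}$ times the Gaussian width. Its square is smaller by a factor of order $\log n$ for single arms and for perfect matchings of a complete bipartite graph. Theorem 2 thus extends the saving of median elimination [11] to arbitrary families and instances. Theorem 1 is not comparable with the Gaussian bound in general, and is weaker for two long disjoint paths.

The idea of protecting only the optimal solution comes from median elimination. Charging overestimates arm by arm resembles the analysis of greedy selection in [18]. Section 3 rests on the theorem of Bednorz and Latała [4], and Section 4.1 adapts the change of measure in [8].

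To compare with [6], consider top-$K$ with $K\le n/2$ and $\theta_1\ge\dots\ge\theta_n$. Let $\Delta_i=\max(\theta_i-\theta_{K+1},\theta_K-\theta_i)$. Let $t<K$ be largest with $t\max(\Delta_{K-t},\Delta_{K+t+1})\le K\epsilon$, and put $\Psi=\min(\Delta_{K-t},\Delta_{K+t+1})$. Then $H^{(t,\epsilon)}=\sum_i\max(\Delta_i,\Psi,\epsilon)^{-2}$.

**Lemma 1.** *(a) For $c\ge1$, we have $H(\gamma)\le c^2H(c\gamma)$.*

*(b) If $\|\theta'-\theta\|_1\le c\gamma$, the values of $H(\gamma)$ at $\theta$ and $\theta'$ differ by a factor of at most $(2+2c)^2$. The same holds for $G(\gamma)$.*

*(c) For top-$K$, we have $H(K\epsilon)\le16H^{(t,\epsilon)}$.*

*Proof.* For (a), divide a $c\gamma$-admissible vector by $c$.

For (b), let $S'$ be optimal for $\theta'$, and write $\mathrm{gap}'$ for gaps under $\theta'$. We have $\mathrm{gap}(S)\le\mathrm{gap}'(S)+c\gamma$ for all $S$. If $r$ is admissible for $\theta$, then
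$$r(S\oplus S')\le2\gamma+\mathrm{gap}(S)+\mathrm{gap}(S')\le(2+2c)\gamma+\mathrm{gap}'(S).$$
So $r/(2+2c)$ is admissible for $\theta'$, and the reverse direction is symmetric.

For (c), pairing exchanged arms gives $\sum_{i\in S\oplus S^*}\Delta_i\le2\,\mathrm{gap}(S)$. At most $2t$ arms have $\Delta_i<\Psi$. Also $t\Psi\le K\epsilon$ and $|S\oplus S^*|\le2K$. Hence $r_i=\max(\Delta_i,\Psi,\epsilon)/4$ is $K\epsilon$-admissible. $\square$

Theorem 1 therefore implies the main upper bound of [6], and it can be much stronger. Take $\theta_i=1-i/n$ and $K=n/2$. Exchanging $s$ pairs loses at least $s^2/n$, so $r_i=(\Delta_i+\sqrt{2^j\epsilon})/3$ is $\gamma_j$-admissible. We obtain
$$O\Big(\frac n{\sqrt\epsilon}+\frac{\log(2/\epsilon)}{\epsilon}\log\frac1\delta\Big)\quad\text{in place of}\quad O\Big(\frac n{\sqrt\epsilon}\log\frac1{\epsilon\delta}\Big).$$
The choice $r_i=\gamma/(2K)$ also shows that our bounds never exceed the worst-case rate of [22].

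## 2 An Instance Dependent Algorithm for $\epsilon$-Optimal Sets

In this section we prove Theorem 1. The algorithm keeps a *center* $C\in\mathcal F$ and weights $u_i$ with $u(S^*\oplus C)\le1$. In each round it repeatedly asks the oracle for a promising set. Every arm carries an exploration bonus, which expires once the arm has been used often enough. Arms whose bonus expires are measured more precisely in the next round, and the others less precisely.

Throughout the paper, $\eta=1/2000$ and $L\ge1$.

### 2.1 Two Subroutines

**Resample.** The input is a set $A$ of arms, radii $r_i>0$, integers $m_i\ge6/(\eta r_i)^2$, and a number of steps $M$. Let $m=\sum_im_i$ and $p_i=m_i/m$.

1. Every arm starts in stage $0$. On entering stage $s$, arm $i$ is pulled $2^sm_i$ times, and its estimate becomes the mean of these new pulls.
2. At step $t=1,\dots,M$, the caller sees the current estimates $\hat\theta^t$ and chooses a *load* $a^t\in[0,M/m]^A$.
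3. Arm $i$ then enters the next stage if the load it has received during its current stage $s$ has reached $2^sp_iM$.

Write $\operatorname{avg}$ for the average over the $M$ steps. Define the *excess errors* and a norm on loads by
$$X_i^t=\Big(\frac{|\hat\theta_i^t-\theta_i|}{r_i}-\eta\Big)_+,\qquad\sigma(a)=\Big(6L\sum_i\frac{a_i^2}{m_ir_i^2}\Big)^{1/2}.$$

**Lemma 2.** *Resample makes at most $m(1+2\operatorname{avg}\|a^t\|_1)$ pulls. Fix in advance a vector $a^*\ge0$ with $\|a^*\|_1\le1$. With probability at least $1-2e^{-L}$, however the loads are chosen,*

*(a) $\langle a^*,X^t\rangle\le\eta+\sigma(a^*)$ for every $t$, and*

*(b) $\operatorname{avg}\langle a^t,X^t\rangle\le\eta+\operatorname{avg}\sigma(a^t)$.*

*Proof.* An arm in stage $s$ has been pulled $m_i+2(2^s-1)m_i$ times and has received load at least $(2^s-1)p_iM$. This gives the first claim.

Imagine that the samples for all stages are drawn in advance. Let $X_{is}$ be the excess error of arm $i$ in stage $s$, and put
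$$k_{is}=2^sm_ir_i^2\ge6\cdot2^s/\eta^2,\qquad Z_{is}=k_{is}\big(\eta X_{is}+X_{is}^2/2\big).$$
The $Z_{is}$ are independent. The sub-Gaussian tail bound gives $\Pr[Z_{is}>z]\le2e^{-3\cdot2^s}e^{-z}$ for $z\ge0$. So for $0\le\beta\le1/2$,
$$\prod_s\mathbf Ee^{\beta Z_{is}}\le\prod_s\big(1+4\beta e^{-3\cdot2^s}\big)\le e^\beta .$$
Fix $q\ge0$ with $\sum_iq_i\le1$, and use $\beta_i=\min(1,Lq_i)/2$ for arm $i$. Since $\sum_i\beta_i\le L/2$, Markov's inequality shows that with probability at least $1-e^{-L}$,
$$\sum_{i,s}\min(1,Lq_i)Z_{is}\le3L. \tag{1}$$

Assume (1). Consider any numbers $0\le\alpha_{is}\le2^{s+1}q_i$, and let $\alpha_i=\sum_s\alpha_{is}$. For arms with $Lq_i<1$, use $2^sX_{is}\le\eta Z_{is}/6$. They contribute at most $\eta$ to $\sum\alpha_{is}X_{is}$. Over the other arms $\sum k_{is}X_{is}^2\le6L$, so by Cauchy–Schwarz they contribute at most $\sigma(\alpha)$. Thus
$$\sum_{i,s}\alpha_{is}X_{is}\le\eta+\sigma(\alpha).$$

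For (a), take $q=a^*$. Let $\alpha_{is}=a_i^*$ for the stage of arm $i$ at step $t$, and $\alpha_{is}=0$ otherwise.

For (b), take $q=p$, and let $M\alpha_{is}$ be the load that arm $i$ receives in stage $s$. This load is at most $2^sp_iM+M/m\le2^{s+1}p_iM$. Here $\alpha=\operatorname{avg}a^t$, and (b) follows because $\sigma$ is convex. $\square$

**Select.** The input is a scale $\gamma$, sets $S_1,\dots,S_M$, a center $C$, and sample sizes $m_i$. Some indices are marked *eligible*, and these satisfy
$$\sum_{i\in S_t\oplus C}1/m_i\le6\eta^2\gamma^2/L. \tag{2}$$
Draw $\lceil L\rceil$ indices independently and uniformly, and pull each arm $m_i$ new times. Among the eligible drawn indices, return the set with the largest estimate of $\theta(S_t)-\theta(C)$. Return $C$ if there is none.

**Lemma 3.** *Suppose that at least $2/3$ of the indices are eligible and have $\mathrm{gap}(S_t)\le33\eta\gamma$. With probability at least $1-2e^{-L}$, Select returns an eligible set with gap at most $49\eta\gamma$.*

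*Proof.* Such an index is drawn except with probability $3^{-L}$. By (2), each eligible estimate errs by more than $8\eta\gamma$ with probability at most $2e^{-5L}$. Finally, $2\lceil L\rceil e^{-5L}\le e^{-L}$. $\square$

### 2.2 Correctness of Algorithm 1

**Refine$(C,u,\gamma,L)$.**

1. Replace every $u_i>1$ by $\infty$, and let $A=\{i:u_i\le1\}$. If $A=\emptyset$, return $(C,u)$. For $i\in A$, set
$$r_i=\gamma u_i,\qquad w_i=\frac{1+Lu_i}{r_i^2},\qquad m_i=\lceil6w_i/\eta^2\rceil .$$
Call $W=w(A)$ the *cost* of the round.
2. Run Resample with $M=m/\eta$. Let $U_t$ be the set of arms whose total load before step $t$ is at least $\eta Mw_i/W$. Among feasible $S$ with $D=S\oplus C\subseteq A$, let $S_t$ maximize
$$\hat\theta^t(S\setminus C)-\hat\theta^t(C\setminus S)+\gamma\,u(D\setminus U_t)-3\eta\gamma\,u(D). \tag{3}$$
The load $a^t$ equals $u$ on $D_t=S_t\oplus C$ and is zero elsewhere.
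3. Let $U=U_{M+1}$. Mark $t$ eligible if $u(D_t)\le33$ and $u(D_t\setminus U)\le33\eta$. Let $C'$ be the output of Select.
4. Return $(C',u')$, where $u_i'=u_i/68$ for $i\in U$ and $u_i'=16u_i$ otherwise.

The objective (3) is affine in the indicator of $S$, and large weights enforce agreement with $C$ outside $A$. So each step needs one oracle call.

**Algorithm 1.** Start with any $C\in\mathcal F$ and $u_i=1/(2K)$. For $j=J,J-1,\dots,0$, replace $(C,u)$ by Refine$(C,u,\gamma_j,L_j)$. Output $C$.

**Lemma 4.** *Suppose that $u(S^*\oplus C)\le1$. With probability at least $1-4e^{-L}$, Refine makes $O(n+W)$ pulls and oracle calls, and*
$$\operatorname{avg}\mathrm{gap}(S_t)\le10\eta\gamma,\qquad\mathrm{gap}(C')\le49\eta\gamma,\qquad u'(S^*\oplus C')\le1 .$$

*Proof.* The hypothesis gives $D^*:=S^*\oplus C\subseteq A$. If $A$ is empty, then $C=S^*$ and there is nothing to prove.

For $D\subseteq A$, the choice of $m_i$ gives $\sigma(u1_D)\le\eta\sqrt{u(D)}$. Apply Lemma 2 with $a^*=u1_{D^*}$. It yields
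$$\langle a^*,X^t\rangle\le2\eta,\qquad\operatorname{avg}\langle a^t,X^t\rangle\le2\eta+\eta\operatorname{avg}u(D_t).$$
The first two terms of (3) estimate $\theta(S)-\theta(C)$ to within $\gamma(\eta u(D)+\langle u1_D,X^t\rangle)$. Comparing the objective at $S_t$ and at $S^*$, and using $U_t\subseteq U$, we get
$$\frac{\mathrm{gap}(S_t)}\gamma+u(D^*\setminus U)+2\eta\,u(D_t)\le6\eta+u(D_t\setminus U_t)+\langle a^t,X^t\rangle .$$
Arm $i$ receives load at most $\eta Mw_i/W+1$ at steps when it is outside $U_t$. Since $|A|\le m=\eta M$, we have $\operatorname{avg}u(D_t\setminus U_t)\le2\eta$. Averaging therefore gives
$$\frac{\operatorname{avg}\mathrm{gap}(S_t)}\gamma+u(D^*\setminus U)+\eta\operatorname{avg}u(D_t)\le10\eta. \tag{4}$$
In particular $\operatorname{avg}\|a^t\|_1\le10$. So the round makes at most $22m=O(n+W)$ pulls, and $M=O(n+W)$ oracle calls.

By the definition of $U$, we have $\operatorname{avg}u(D_t\setminus U)\le\eta$. By (4) and Markov's inequality, at least $2/3$ of the indices satisfy
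$$\mathrm{gap}(S_t)/\gamma+\eta\,u(D_t)+u(D_t\setminus U)\le33\eta .$$
These indices are eligible. Condition (2) holds because $\sum_{i\in D}1/m_i\le\eta^2\gamma^2u(D)/(6L)$. By Lemma 3, $C'$ is eligible and has gap at most $49\eta\gamma$.

Finally, $u(S^*\oplus C')\le34$ and $u((S^*\oplus C')\setminus U)\le43\eta$. Hence $u'(S^*\oplus C')\le\frac12+16\cdot43\eta\le1$. $\square$

The hypothesis of Lemma 4 holds initially, and $\sum_j10e^{-L_j}\le\delta$. So with probability at least $1-\delta$ all rounds succeed, and the output has gap at most $\gamma_0=K\epsilon$.

### 2.3 Query Complexity of Algorithm 1

Assume that all rounds succeed, and let $W_j$ be the cost of round $j$. Put $c_2=16\cdot136^2/\eta$ and
$$G^\circ(\gamma)=\inf_{r\ \gamma\text{-admissible}}\ \sum_{i:\,r_i\le2c_2\gamma}\frac1{\gamma r_i}.$$

**Lemma 5.** *For $1\le j<J$, we have $W_{j-1}\le\frac12W_j+O\big(H(\gamma_j)+L_jG^\circ(\gamma_j)\big)$.*

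*Proof.* Drop the index $j$, and assume $A\neq\emptyset$. In the next round $\gamma$ is halved and $L$ does not increase. So $w_i$ is multiplied by at most $1/4$ outside $U$, and by at most $136^2$ on $U$. Thus
$$W_{j-1}\le W/4+136^2\,w(U). \tag{5}$$

Let $r^*$ be any $\gamma$-admissible vector. The previous round ensures $\mathrm{gap}(C)\le\gamma$, so
$$\operatorname{avg}r^*(D_t)\le\operatorname{avg}r^*(S_t\oplus S^*)+r^*(S^*\oplus C)\le4\gamma .$$
Each $i\in U$ belongs to $D_t$ for at least a fraction $\eta w_i/(Wu_i)$ of the steps. Therefore
$$\sum_{i\in U}w_i\frac{r_i^*}{\gamma u_i}\le\frac{4W}\eta .$$
It follows that the arms of $U$ with $r_i^*>c_2\gamma u_i$ contribute at most $W/4$ to (5). Every other arm of $U$ satisfies
$$r_i^*\le c_2\gamma,\qquad w_i\le\frac{c_2^2}{(r_i^*)^2}+\frac{c_2L}{\gamma r_i^*}.$$
Admissible vectors form a convex set. To finish, take $r^*$ to be the average of a minimizer for $H(\gamma)$ and a near-minimizer for $G^\circ(\gamma)$. $\square$

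The definition of $J$ gives $W_J\le4n$, and $W_{J-1}\le136^2W_J$ if $J\ge1$. Summing Lemma 5,
$$\sum_jW_j=O\Big(n+\sum_jH(\gamma_j)+\sum_jL_jG^\circ(\gamma_j)\Big).$$
A $\gamma_k$-admissible vector is $\gamma_j$-admissible for all $j\ge k$. Summing a geometric series for each arm gives $\sum_{j\ge k}G^\circ(\gamma_j)=O(G(\gamma_k))$. Since $L_j\le L_0+2\sum_{k=1}^j1/k$ and $G\le H$,
$$\sum_{j=0}^JL_jG^\circ(\gamma_j)=O\Big(L_0G(\gamma_0)+\sum_{k=1}^JH(\gamma_k)\Big). \tag{6}$$
Together with Lemma 4, this proves Theorem 1.

## 3 An Improved Algorithm for $\epsilon$-Optimal Sets

We now prove Theorem 2. The algorithm keeps a family $\mathcal Y$ of candidates and splits each candidate into two vectors. One is estimated uniformly over $\mathcal Y$, and the other is handled by Resample. Some bad candidates survive each round, but we show that they cannot make the family much wider.

We measure a family by
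$$\Phi_L(\mathcal Y)=\inf_\lambda\big(b_\lambda(\mathcal Y)+\sqrt L\,d_\lambda(\mathcal Y)\big)^2 .$$

### 3.1 Two Properties of the Bernoulli Width

Let $g$ be a standard Gaussian vector and $Q\subset\mathbb R^n$ a finite set. Products and quotients of vectors are coordinatewise. We use the following published results.

- **Bernoulli theorem** [4]. We have $Q\subseteq Q_1+Q_2$, where both $\sup_{z\in Q_1}\|z\|_1$ and $\mathbf E\sup_{z\in Q_2}\langle g,z\rangle$ are $O(\mathbf E\max_{z\in Q}\langle\xi,z\rangle)$.
- **Sudakov minoration** [17]. If the points of $Q$ are at pairwise Euclidean distance at least $a$, then $a\sqrt{\ln|Q|}=O(\mathbf E\max_Q\langle g,z\rangle)$.
- **Sub-Gaussian comparison** [20, Chapter 2]. Let $\zeta$ have independent centered $1$-sub-Gaussian coordinates. With probability at least $1-e^{-L}$,
$$\max_Q|\langle\zeta,z\rangle|=O\big(\mathbf E\max_Q|\langle g,z\rangle|+\sqrt L\max_Q\|z\|_2\big).$$
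- **Contraction** [17] **and the Khinchin–Kahane inequality** [16]. For a seminorm $N$ and $q\ge1$, the quantity $\mathbf EN(\alpha\xi)^q$ is non-decreasing in each $|\alpha_i|$. Also $\mathbf EN(\xi)^2\le2(\mathbf EN(\xi))^2$.

Averaging two designs and applying contraction gives
$$\Phi_L(\mathcal F_\gamma)\le4\gamma^2\big(B(\gamma)+LV(\gamma)\big). \tag{7}$$

Our first lemma adds Euclidean control to the Bernoulli theorem.

**Lemma 6.** *There is a universal $c_0\ge1$ with the following property. Suppose that $\mathbf E\max_Q\langle\xi,z\rangle\le\phi$ and $\max_Q\|z\|_2\le\phi/\sqrt L$. Then each $z\in Q$ can be written as $z^1+z^2$, with*
$$\|z^1\|_1\le c_0\phi,\qquad\|z^1\|_2,\|z^2\|_2\le c_0\phi/\sqrt L,\qquad\mathbf E\max_Q|\langle g,z^2\rangle|\le c_0\phi .$$

*Proof.* Write $z=y^1(z)+y^2(z)$ by the Bernoulli theorem. Apply Sudakov minoration to a maximal separated subset of $y^2(Q)$. This gives a map $\pi:Q\to Q$ with at most $e^L$ values and $\|y^2(z)-y^2(\pi z)\|_2=O(\phi/\sqrt L)$. Set
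$$z^1=y^1(z)-y^1(\pi z),\qquad z^2=\pi z+y^2(z)-y^2(\pi z).$$
The bounds on $\|z^1\|_1$ and $\|z^2\|_2$ are immediate, and $z^1=z-z^2$ gives the bound on $\|z^1\|_2$. The last bound follows from that on $Q_2$, together with
$$\mathbf E\max_Q|\langle g,\pi z\rangle|\le\sqrt{2\ln(2e^L)}\;\phi/\sqrt L.\qquad\square$$

The second lemma tells the algorithm which candidates to examine.

**Lemma 7.** *Every nonempty family $\mathcal Y$ carries a probability measure $\mu$ such that each $\mathcal Z\subseteq\mathcal Y$ with $\mu(\mathcal Z)\ge63/64$ has $\Phi_L(\mathcal Z)\ge\Phi_L(\mathcal Y)/64$.*

*Proof.* Suppose not, and let $\phi^2=\Phi_L(\mathcal Y)/64$, which must be positive. By the minimax theorem, there is a random subfamily $\mathcal Z$ that always has $\Phi_L(\mathcal Z)<\phi^2$ and contains each $x\in\mathcal Y$ with probability at least $63/64$. Choose designs $\lambda^{\mathcal Z}$ with $b_{\lambda^{\mathcal Z}}(\mathcal Z)+\sqrt L\,d_{\lambda^{\mathcal Z}}(\mathcal Z)\le\phi$. We show that $\lambda=\mathbf E\lambda^{\mathcal Z}$ is too good a design for $\mathcal Y$.

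For $x,x'\in\mathcal Y$, we have $\lambda\ge\frac12\mathbf E[\lambda^{\mathcal Z}\mid x,x'\in\mathcal Z]$. Jensen's inequality then gives $\sqrt L\,d_\lambda(\mathcal Y)\le\sqrt2\phi$.

Let $I_{\mathcal Z}=\{i:\lambda_i^{\mathcal Z}\le2\lambda_i\}$. By Markov's inequality, $q_i:=\Pr[i\in I_{\mathcal Z}]\ge1/2$. Define the seminorms
$$N_{\mathcal Z}(v)=\max_{x,x'\in\mathcal Z}\big\langle v,(x-x')/\sqrt\lambda\big\rangle .$$
Fix $\xi$ and a pair attaining $N_{\mathcal Y}(q\xi)$. Write $q\xi=\mathbf E_{\mathcal Z}[1_{I_{\mathcal Z}}\xi]$, and split according to whether $\mathcal Z$ contains the pair. It fails to do so with probability at most $1/32$. By Cauchy–Schwarz,
$$N_{\mathcal Y}(q\xi)\le\mathbf E_{\mathcal Z}N_{\mathcal Z}(1_{I_{\mathcal Z}}\xi)+\Big(\tfrac1{32}\mathbf E_{\mathcal Z}N_{\mathcal Y}(1_{I_{\mathcal Z}}\xi)^2\Big)^{1/2}.$$
Now average over $\xi$. By contraction, the left side is at least $b_\lambda(\mathcal Y)/2$, and the first term on the right is at most $\sqrt2\phi$. By Jensen, contraction and Khinchin–Kahane, the second term is at most $b_\lambda(\mathcal Y)/4$.

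Hence $b_\lambda(\mathcal Y)\le4\sqrt2\phi$. This gives $\Phi_L(\mathcal Y)\le50\phi^2$, a contradiction. $\square$

### 3.2 Correctness of Algorithm 2

**Prune$(\mathcal Y,\gamma,L)$.** If $\mathcal Y$ has one member, return that member and $\mathcal Y$. Otherwise, proceed as follows.

1. Choose a design with $\phi:=b_\lambda(\mathcal Y)+\sqrt L\,d_\lambda(\mathcal Y)\le2\sqrt{\Phi_L(\mathcal Y)}$. Fix $x_0\in\mathcal Y$. Split each $z(x)=(x-x_0)/\sqrt\lambda$ as $z^1(x)+z^2(x)$ by Lemma 6. For a sufficiently large constant $\kappa\ge6/\eta^2$, set
$$r_i=\frac\gamma{c_0\phi\sqrt{\lambda_i}},\qquad m_i=\lceil\kappa/r_i^2\rceil,\qquad a(x)=\frac{|z^1(x)|}{c_0\phi}.$$
2. Pull each arm $m_i$ times to obtain estimates $\tilde\theta$. During each run of Resample below, score the candidates by
$$f_t(x)=\langle\sqrt\lambda\,\hat\theta^t,z^1(x)\rangle+\langle\sqrt\lambda\,\tilde\theta,z^2(x)\rangle .$$
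3. Run Resample with $M=m$. At step $t$, let $x_t$ maximize $f_t$ over $\mathcal Y$, and use the load $a(x_t)$. Put $\tau=\min_tf_t(x_t)$. Let $C$ be the output of Select on $x_1,\dots,x_M$, with center $x_0$ and all indices eligible.
4. Run Resample afresh with $M=m$. At step $t$, let
$$\mathcal Y_t=\{x\in\mathcal Y:f_t(x)\ge\tau-8\eta\gamma\}.$$
Take the measure $\mu_t$ on $\mathcal Y_t$ from Lemma 7, and use the load $\mathbf E_{x\sim\mu_t}a(x)$. Use zero load if $\mathcal Y_t$ is empty.
5. Return $C$ and $\mathcal Y'$, a nonempty $\mathcal Y_t$ with the smallest $\Phi_L$. Take $\mathcal Y'=\mathcal Y$ if there is none.

**Algorithm 2.** Start with $\mathcal Y=\mathcal F$. For $j=J,\dots,0$, set $(C,\mathcal Y)$ to Prune$(\mathcal Y,\gamma_j,L_j)$. Output $C$.

**Lemma 8.** *Prune makes $O(n+\Phi_L(\mathcal Y)/\gamma^2)$ pulls. If $S^*\in\mathcal Y$, then with probability at least $1-7e^{-L}$,*
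$$\mathrm{gap}(C)\le\gamma,\qquad S^*\in\mathcal Y',\qquad\Phi_L(\mathcal Y')\le64\,\Phi_L(\mathcal F_\gamma).$$

*Proof.* Every load has $\|a\|_1\le1$ and $\|a\|_2^2\le1/L$, and hence $\sigma(a)\le\eta$. The round therefore makes at most $8m$ pulls, and $m\le n+\kappa c_0^2\phi^2/\gamma^2$.

The variables $\sqrt\kappa(\tilde\theta_i-\theta_i)/r_i$ are independent and $1$-sub-Gaussian. For large enough $\kappa$, sub-Gaussian comparison shows that with probability at least $1-e^{-L}$,
$$|\langle\sqrt\lambda(\tilde\theta-\theta),z^2(x)\rangle|\le\eta\gamma\qquad\text{for all }x\in\mathcal Y .$$
Let $f(x)=\langle\theta,x-x_0\rangle$ and $f^*=f(S^*)$. Then in both runs
$$|f_t(x)-f(x)|\le\gamma\big(2\eta+\langle a(x),X^t\rangle\big). \tag{8}$$
Apply Lemma 2 to each run with $a^*=a(S^*)$. Except with probability $4e^{-L}$, both runs satisfy
$$|f_t(S^*)-f^*|\le4\eta\gamma\ \text{ for all }t,\qquad\operatorname{avg}\langle a^t,X^t\rangle\le2\eta. \tag{9}$$

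In the first run, (8) and (9) give
$$f^*-4\eta\gamma\le f_t(x_t)\le f(x_t)+\gamma\big(2\eta+\langle a^t,X^t\rangle\big).$$
Thus $|\tau-f^*|\le4\eta\gamma$ and $\operatorname{avg}\mathrm{gap}(x_t)\le8\eta\gamma$. Condition (2) holds because $\|z(x)\|_2\le\phi/\sqrt L$. By Markov's inequality and Lemma 3, $\mathrm{gap}(C)\le49\eta\gamma$ except with probability $2e^{-L}$.

In the second run, $f_t(S^*)\ge\tau-8\eta\gamma$, so every $\mathcal Y_t$ contains $S^*$. If $x\in\mathcal Y_t\setminus\mathcal F_\gamma$, then $f_t(x)-f(x)>(1-12\eta)\gamma$. By (8), this forces $\langle a(x),X^t\rangle>1/2$.

By (9), some step has $\langle a^t,X^t\rangle\le2\eta$. At that step, $\mu_t(\mathcal Y_t\setminus\mathcal F_\gamma)\le4\eta<1/64$. Lemma 7 gives
$$\Phi_L(\mathcal Y')\le\Phi_L(\mathcal Y_t)\le64\,\Phi_L(\mathcal Y_t\cap\mathcal F_\gamma)\le64\,\Phi_L(\mathcal F_\gamma).\qquad\square$$

So with probability at least $1-\delta$ all rounds succeed, and the output is $\epsilon$-optimal.

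### 3.3 Query Complexity of Algorithm 2

The uniform design gives $\Phi_L(\mathcal F)\le8nK^2(1+L/K)$, so round $J$ makes $O(n)$ pulls. For $j<J$, Lemma 8 and (7) show that round $j$ makes
$$O\big(n+B(\gamma_{j+1})+L_{j+1}V(\gamma_{j+1})\big)$$
pulls. Summing gives the bound in Theorem 2.

It remains to compare it with Theorem 1. Let $r$ be $\gamma$-admissible. Any $S,S'\in\mathcal F_\gamma$ satisfy $r(S\oplus S')\le4\gamma$, and they differ only on arms with $r_i\le2\gamma$. The design $\lambda_i\propto r_i^{-2}$ gives $B(\gamma)\le16H(\gamma)$. Designs approaching $\lambda_i\propto r_i^{-1}1\{r_i\le2\gamma\}$ give $V(\gamma)\le4G^\circ(\gamma)$. Now (6) completes the proof of Theorem 2.

## 4 A Lower Bound

In this section we prove Theorem 3. Let $\gamma=K\epsilon$, and fix an algorithm with sample complexity $T(\cdot)$.

We use the standard change-of-measure identity [15]. The KL divergence from a run under $\theta$ to a run under $\theta'$ is $\frac12\sum_iN_i(\theta_i-\theta_i')^2$, where $N_i$ is the expected number of pulls of arm $i$ under $\theta$.

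We also use the multiple exchange theorem [13]. For bases $S,S'$ and $Z\subseteq S\setminus S'$, there is $Z'\subseteq S'\setminus S$ such that $(S\setminus Z)\cup Z'$ and $(S'\setminus Z')\cup Z$ are bases. Call $S\setminus S^*$ and $S^*\setminus S$ the two *sides* of $S$. Exchanging between $S$ and $S^*$ gives the following.

**Fact 1.** *Let $Z$ be a subset of one side of a basis $S$. There are bases $S_1,S_2$ with $\mathrm{gap}(S_1)+\mathrm{gap}(S_2)=\mathrm{gap}(S)$, whose corresponding sides are $Z$ and the rest of that side of $S$.*

### 4.1 The Confidence Term

**Lemma 9.** $T(\theta)=\Omega\big(n+G(\gamma)\log\delta^{-1}\big)$.

*Proof.* Stop the algorithm without output if it tries to exceed $T(\theta)$ pulls. Under $\theta$, it still produces an output $\hat S$ with probability at least $1-\delta$. Under any instance, it produces a wrong output with probability at most $\delta$. Its expected pull counts under $\theta$ satisfy $\sum_iN_i\le T(\theta)$.

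Suppose that with probability at least $1/3$ it produces an output without pulling arm $i$. On this event, one of $i\in\hat S$ and $i\notin\hat S$ has probability at least $1/6$. Making $\theta_i$ very negative or very positive turns that case into an error, which is impossible. So $N_i\ge1/2$ for all $i$, and $T(\theta)\ge n/2$.

Let $v_i=\ln(1/\delta)/(27N_i)$. We claim that every basis $S$, with $D=S\oplus S^*$, satisfies
$$v(D)\le(\gamma+\mathrm{gap}(S))^2. \tag{10}$$
Assume $D\neq\emptyset$. Each arm of $D$ lies in exactly one of $\hat S\oplus S$ and $\hat S\oplus S^*$. So for some $P\in\{S,S^*\}$, with probability at least $1/3$ there is an output and $v(D\cap(\hat S\oplus P))\ge v(D)/2$.

Obtain $\theta'$ by moving each $\theta_i$, $i\in D$, by $3(\gamma+\mathrm{gap}(S))v_i/v(D)$. Move it upward if $i\in P$ and downward otherwise. On the event above,
$$\theta'(P)-\theta'(\hat S)\ge-\mathrm{gap}(S)+\tfrac32(\gamma+\mathrm{gap}(S))>\gamma .$$
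So that event has probability at most $\delta$ under $\theta'$. By data processing, the divergence is at least $\frac13\ln\frac1\delta-\ln2\ge\frac16\ln\frac1\delta$. It equals $\frac16\ln\frac1\delta\cdot(\gamma+\mathrm{gap}(S))^2/v(D)$, which proves (10).

Define $r_i>0$ by $r_i(r_i+\gamma)=v_i$. We show by induction on its size that each side of a basis $S$ has $r$-weight at most $4\gamma+8\,\mathrm{gap}(S)$.

If the weight exceeds $4\gamma$, the side contains a set $Z$ that either is a single arm with $r_i\ge4\gamma$, or has $4\gamma\le r(Z)\le8\gamma$. Apply Fact 1 to $Z$, and then (10) to $S_1$. In the first case, $\mathrm{gap}(S_1)\ge r_i-\gamma$. In the second, $v(Z)\ge4\gamma^2$ gives $\mathrm{gap}(S_1)\ge\gamma$. In both cases $r(Z)\le8\,\mathrm{gap}(S_1)$, and the induction hypothesis for $S_2$ finishes the step.

Hence $r/16$ is $\gamma$-admissible, and $G(\gamma)\le256\sum_i1/v_i=O(T(\theta)/\ln\delta^{-1})$. $\square$

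### 4.2 The Hardness Term

**Lemma 10.** *Let $T_0=\sup\{T(\theta'):\|\theta'-\theta\|_1\le c_1\gamma\}$. Then $T_0=\Omega(H(\gamma))$.*

*Proof.* We use the dual of the program defining $H$ to plant a random improvement that is hard to locate.

*The dual solution.* Put $\rho=20\gamma$ and $\Gamma=8\rho$. Let $r$ minimize $\sum_{i\notin S^*}r_i^{-2}$ subject to
$$r(S\setminus S^*)\le\Gamma+\mathrm{gap}(S)\quad\text{for all bases }S, \tag{11}$$
and call the minimum $H_{\rm out}$. Define $H_{\rm in}$ in the same way for the other side. Joining the two minimizers and halving them gives $H(\Gamma)\le4(H_{\rm out}+H_{\rm in})$.

Complementing the bases and negating the rewards preserves all gaps and swaps the two sides. So by Lemma 1(a), we may assume $H_{\rm out}=\Omega(H(\gamma))$.

By the Karush–Kuhn–Tucker conditions, there is a distribution $\nu$ on bases that are tight in (11), whose marginals satisfy $y_i\propto r_i^{-3}$ for $i\notin S^*$. Tightness gives $\sum_iy_ir_i\ge\Gamma$.

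Let $S$ be tight and $Z\subseteq S\setminus S^*$. Apply Fact 1, and then (11) to $S_2$. This gives a basis $S_1$ with
$$S_1\setminus S^*=Z,\qquad\mathrm{gap}(S_1)\le r(Z). \tag{12}$$

*Arms with large radius.* Suppose $r_i>\Gamma$. Arm $i$ lies in a tight basis because $y_i>0$. By (12) with $Z=\{i\}$, every $\gamma$-admissible vector has $i$-th coordinate at most $2r_i$. Hence $G(\gamma)\ge\frac16\sum_{r_i>\Gamma}r_i^{-2}$. If these arms carry half of $H_{\rm out}$, Lemma 9 finishes the proof.

Otherwise, let $P=\{i\notin S^*:r_i\le\Gamma\}$. Then $H_P:=\sum_{i\in P}r_i^{-2}\ge H_{\rm out}/2$, and so $\sum_{i\in P}y_ir_i\ge\Gamma/2$.

*The prior.* Choose $\alpha\le1/4$ so that $p_i=\alpha y_i$ satisfies $\sum_{i\in P}p_ir_i=\rho$. Then $p_i=\rho r_i^{-3}/H_P$. Let $R\subseteq P$ contain each $i$ independently with probability $p_i$. Set
$$\theta_i^R=\theta_i+2r_i\big(1\{i\in R\}-p_i\big)\quad(i\in P),$$
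and leave the other means unchanged. Let $h(R)=\max_S\theta^R(S)-\theta(S^*)$.

We have $h(\emptyset)=0$. Adding $i$ to $R$ amounts to making a heavier parallel copy of $i$ available in the matroid. Weighted matroid rank functions are monotone and submodular, so $h$ is too. For such a function, independent sampling achieves at least $1-1/e$ times the expectation under any distribution with the same marginals [1].

Compare with the distribution that equals $S\cap P$, $S\sim\nu$, with probability $\alpha$, and is empty otherwise. For $Z=S\cap P$, (12) gives $h(Z)\ge\frac32r(Z)-r(Z)$. Therefore
$$\mathbf Eh(R)\ge(1-1/e)\rho/2\ge0.3\rho .$$

Let $\Lambda=\|\theta^R-\theta\|_1\le2r(R)+2\rho$. Then $\mathbf E\Lambda\le4\rho$. Since $\mathbf Er(R)^2\le\rho^2+\Gamma\rho$, we also have $\mathbf E\Lambda^2\le48\rho^2$. As $c_1\gamma=2000\rho$, it follows that $\mathbf E[\Lambda1\{\Lambda>c_1\gamma\}]\le0.024\rho$.

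*A correct algorithm must find the improvement.* Run the algorithm on $\theta^R$ for at most $T_0$ pulls, and output $\hat S=S^*$ if it has not finished. Let $F=\theta^R(\hat S)-\theta(\hat S)$.

If $\hat S$ is $\epsilon$-optimal for $\theta^R$, then $F\ge h(R)-\gamma$. In all cases $F\ge-\Lambda\ge h(R)-2\Lambda$. Given any $R$ with $\Lambda\le c_1\gamma$, the failure probability is at most $\delta$. So
$$\mathbf EF\ge0.3\rho-\gamma-8\delta\rho-0.048\rho\ge0.15\rho. \tag{13}$$

*Finding it takes many pulls.* We have
$$\mathbf EF=\sum_{i\in P}2r_ip_i(1-p_i)\big(\Pr[i\in\hat S\mid i\in R]-\Pr[i\in\hat S\mid i\notin R]\big).$$
Let $\bar N_i$ be the expected number of pulls of arm $i$ under the prior. Apply Pinsker's inequality conditionally on $R\setminus\{i\}$, and then Jensen's inequality. The difference of probabilities is at most $r_i\sqrt{\bar N_i/(1-p_i)}$. By Cauchy–Schwarz,
$$\mathbf EF\le2\sum_{i\in P}r_i^2p_i\sqrt{\bar N_i}\le2\rho\sqrt{T_0/H_P}.$$
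With (13), this gives $T_0=\Omega(H_P)=\Omega(H(\gamma))$. $\square$

### 4.3 Tightness of the Lower Bound

It remains to give an algorithm, designed for $\theta$, that is correct on all instances and cheap near $\theta$. This part holds for every family. Here $S^*$, $H$ and $G$ refer to $\theta$, while the true means are $\theta'$.

Let $r$ be the average of the minimizers for $H(\gamma)$ and $G(\gamma)$. Put $u_i=r_i/\gamma$, $L=\ln(20/\delta)$ and
$$m_i=\Big\lceil\frac{6(1+L\min(u_i,1))}{\eta^2r_i^2}\Big\rceil .$$
Then $m=O(n+H(\gamma)+LG(\gamma))$, and $\sigma(u1_D)\le\eta(1+u(D))$ for every $D$.

Run Resample with $M=\lceil m\max(1,\max_iu_i)\rceil$. At step $t$, use the load $u1_{D_t}$, where $D_t=\{i:|\hat\theta_i^t-\theta_i|>r_i/2\}$. Record
$$s_t=\gamma^{-1}\sum_i\big(|\hat\theta_i^t-\theta_i|-r_i/2\big)_+ .$$
The test *passes* if some $s_t\le c_1+1$. In that case, output the center returned by Refine$(S^*,u/c_3,\gamma,L)$, where $c_3=4(c_1+2)$. This takes $O(m)$ pulls when Lemma 4 applies. If the test does not pass, run Algorithm 1 with failure probability $\delta/2$.

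*Correctness on every instance.* Let $S'$ be optimal for $\theta'$. Put $D=S'\oplus S^*$ and $x=u(D)$, and suppose $x\ge1$. Optimality of $S'$ and admissibility of $r$ give
$$\sum_{i\in D}|\theta_i'-\theta_i|\ge\theta(S^*)-\theta(S')\ge\gamma(x-1).$$
Lemma 2(a), with $a^*=u1_D/x$, gives $\langle u1_D,X^t\rangle\le3\eta x$. Hence for every $t$,
$$s_t\ge x-1-x/2-4\eta x\ge x/4-1 .$$
A passed test therefore implies $x\le c_3$, which is the hypothesis of Lemma 4. The total failure probability is at most $6e^{-L}+\delta/2\le\delta$.

*Cost near $\theta$.* If $\|\theta'-\theta\|_1\le c_1\gamma$, then
$$s_t\le c_1-(\tfrac12-\eta)u(D_t)+\langle a^t,X^t\rangle .$$
Lemma 2(b) gives $\operatorname{avg}s_t+(\frac12-2\eta)\operatorname{avg}u(D_t)\le c_1+2\eta$. So the test passes and makes $O(m)$ pulls.

Thus $T^*(\theta)=O(m)$. Together with Lemmas 9 and 10, this proves Theorem 3.

## 5 Conclusion and Future Work

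We gave instance-dependent algorithms for selection under aggregate regret with an arbitrary combinatorial constraint. We showed that adaptive sampling replaces the Gaussian width by the Bernoulli width, and we determined the local minimax complexity of every matroid instance. The constants are large, and we have not tried to optimize them.

Two questions remain open. The first is whether the bound of Theorem 2 can be approached efficiently, since our algorithm enumerates candidates and computes a Bednorz–Latała decomposition. The second is the exact local complexity beyond matroids. Our lower bound uses basis exchange and submodularity, and we do not claim that our upper bounds are optimal for all matching or path instances.

## References

1. S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.
2. P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
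3. J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.
4. W. Bednorz, R. Latała. On the boundedness of Bernoulli processes. *Annals of Mathematics*, 2014.
5. T. Cao, A. Krishnamurthy. Disagreement-based combinatorial pure exploration: sample complexity bounds and an efficient algorithm. *COLT*, 2019.
6. J. Chen, X. Chen, Q. Zhang, Y. Zhou. Adaptive multiple-arm identification. *ICML*, 2017. arXiv:1706.01026.
7. L. Chen, A. Gupta, J. Li. Pure exploration of multi-armed bandit under matroid constraints. *COLT*, 2016.
8. L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.
9. L. Chen, J. Li, M. Qiao. Nearly instance optimal sample complexity bounds for top-$k$ arm selection. *AISTATS*, 2017.
10. S. Chen, T. Lin, I. King, M. Lyu, W. Chen. Combinatorial pure exploration of multi-armed bandits. *NIPS*, 2014.
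11. E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.
12. V. Gabillon, A. Lazaric, M. Ghavamzadeh, R. Ortner, P. Bartlett. Improved learning complexity in combinatorial pure exploration bandits. *AISTATS*, 2016.
13. C. Greene. A multiple exchange property for bases. *Proceedings of the AMS*, 1973.
14. J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. *NeurIPS*, 2020.
15. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
16. R. Latała, K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 1994.
17. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
18. Z. Li, W. Fan, L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. *Management Science*, 2025.
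19. A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
20. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
21. J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
22. Y. Zhou, X. Chen, J. Li. Optimal PAC multiple arm identification with applications to crowdsourcing. *ICML*, 2014.
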